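# A short proof of the gradient formula for clamped plates with boundary observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murea and Tiba computed the directional derivative of a penalized boundary cost for clamped plates with holes. Their proof relies on a perturbation analysis of a periodic Hamiltonian system, including the continuity and differentiability of its period. We obtain the same formula without that analysis: the cost is differentiated on a fixed interval, and the term containing the period is the integral of an exact derivative. The differentiability of the period is a consequence. The proof also covers square integrable data and any bounded hold-all domain.

**MSC 2020:** 49Q10; 49Q12

## 1 Introduction

The differentiation of integrals over moving boundaries goes back to Hadamard. Under the name of speed method, it is presented in the monographs of Sokolowski and Zolésio [9] and Delfour and Zolésio [2]. The functional variational approach perturbs instead a function $g$ whose zero set is the unknown boundary. In the plane, each component of this set is a periodic orbit of the system with Hamiltonian $g$, Tiba [11], and boundary costs become integrals over one period.

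Murea and Tiba [6] applied this approach to clamped plates. Their main result, [6, Thm. 3.7], is the directional derivative of the penalized cost, on which their descent algorithm is based. The proof compares the perturbed trajectory $z_\lambda$, of period $T_\lambda$, with the original trajectory $z$, of period $T$. It draws on four earlier results:

- periodicity, by the Poincaré–Bendixson theory [11];
- the differentiability of $z_\lambda$ in $\lambda$ [10];
- the convergence $T_\lambda\to T$, by a limit cycle argument [4, Prop. 2.4];
- the differentiability of $T_\lambda$ [5, Prop. 4.2].

The cost is then split at $t=T$ and the limit is taken term by term, as in [5, §4].

Here we never compare $z_\lambda$ with $z$, and we need no prior information on how $T_\lambda$ varies. The cost is an arc length integral, so any parametrization may be used. We push $z$ along the normals, which gives curves that all close at the same time $T$. Their initial velocity differs from the solution of the system in variations by a tangent field, and a tangent field contributes an exact derivative. This produces the period term. The same identity, applied to one particular integrand, gives the derivative of the period.

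The tools are classical. The normal velocity is that of the level set method of Osher and Sethian [7], and the role of tangent fields is familiar from the structure theorem for shape derivatives [2], [9]. The closest link between the two approaches is due to Betz [1], for a non-smooth second order Dirichlet problem. Starting from the known results on $z_\lambda$, she relates the system in variations to a velocity field, and a form of identity (3.2) below appears in her work. Our contribution is to argue in the opposite direction, which makes those results unnecessary.

Section 2 states the problem and the two textbook facts that we use. Section 3 proves the formula when the load and the control are in $H^1$, as is assumed in [6] just before the theorem. Section 4 removes this assumption.

## 2 Preliminaries and problem formulation

Let $D\subset\mathbb R^2$ be a bounded domain, $x_0\in D$, $\epsilon>0$, $j\in C^1(\mathbb R^2\times\mathbb R)$ and $f,u,v\in L^2(D)$. Let $g,r\in C^2(\overline D)$ satisfy
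$$
g(x_0)=r(x_0)=0,\qquad g>0\ \text{ on }\partial D,\qquad \nabla g\ne0\ \text{ on }\{g=0\}. \tag{2.1}
$$
These conditions hold for any two members of the admissible family $\mathcal F$ of [6]. We put $g_\lambda=g+\lambda r$ and $G_\lambda=\{g_\lambda=0\}$, and we call $\Gamma_\lambda$ the component of $G_\lambda$ through $x_0$.

For small $c>0$, the set $U=\{g<c\}$ is relatively compact in $D$ and has $C^2$ boundary, and $\nabla g\neq0$ on the closure of $N=\{|g|<c\}$. We fix $\delta>0$ such that, for $|\lambda|\le\delta$,
$$
G_\lambda\subset N,\qquad \{g_\lambda\le0\}\subset U,\qquad \nabla g_\lambda\ne0\ \text{ on }\overline N .
$$
Only such $\lambda$ are considered. In particular, $G_\lambda$ is a compact one-dimensional manifold.

Besides calculus and the Sobolev embedding $H^{k+2}(U)\subset C^k(\overline U)$, we use two facts.

**(F1)** The solutions of an ordinary differential equation with $C^1$ right-hand side are unique, can be continued while they stay in a compact subset of its domain, and are jointly $C^1$ in the time and the initial data [3, Ch. II and V].

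**(F2)** For $k=0,1$ and $h\in H^k(D)$, the weak solution $y\in H_0^2(D)$ of $\Delta\Delta y=h$ satisfies $\|y\|_{H^{k+4}(U)}\le C\|h\|_{H^k(D)}$. This is interior elliptic regularity [8, Thm. 8.12], combined with the closed graph theorem.

Let $R(a_1,a_2)=(-a_2,a_1)$. The Hamiltonian system is
$$
z_\lambda'=R\nabla g_\lambda(z_\lambda),\qquad z_\lambda(0)=x_0 . \tag{2.2}
$$

**Proposition 2.1.** *The set $G_\lambda$ has finitely many components. The solution $z_\lambda$ has a least period $T_\lambda>0$ and maps $[0,T_\lambda)$ bijectively onto $\Gamma_\lambda$.*

*Proof.* The field $R\nabla g_\lambda$ conserves $g_\lambda$ and has no zero on $G_\lambda$. Hence every solution starting in $G_\lambda$ is global and is an open map $\mathbb R\to G_\lambda$. The orbits partition the compact set $G_\lambda$ into open connected sets, so they are its components and are finite in number. If $z_\lambda$ were injective, it would be a homeomorphism of $\mathbb R$ onto the compact set $\Gamma_\lambda$. Thus it is neither injective nor constant, and the claim follows from uniqueness. $\square$

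The state $y_\lambda\in H^2_0(D)$ is the weak solution of
$$
\Delta\Delta y_\lambda=f+(g_\lambda)_+^2(u+\lambda v)\quad\text{in }D. \tag{2.3}
$$
On $\overline N$ we define
$$
L_\lambda(x)=j(x,\Delta y_\lambda(x))+\frac1\epsilon\,y_\lambda(x)^2+\frac1\epsilon\left(\nabla y_\lambda(x)\cdot\frac{\nabla g_\lambda(x)}{|\nabla g_\lambda(x)|}\right)^2. \tag{2.4}
$$
The penalized cost [6, (3.7)] is
$$
\mathcal J(g+\lambda r,u+\lambda v)=\int_0^{T_\lambda}L_\lambda(z_\lambda)\,|z_\lambda'|\,dt=\int_{\Gamma_\lambda}L_\lambda\,d\sigma , \tag{2.5}
$$
where the second equality comes from Proposition 2.1.

We write $z,T,y,L$ for $z_0,T_0,y_0,L_0$, and $H$ for the Hessian. In expressions depending on $t$, functions of $x$ are evaluated at $z(t)$ unless another argument is shown. The systems in variations [6, (3.10)–(3.14)] define $q\in H_0^2(D)$ and $w\in C^1([0,T])^2$ by
$$
\Delta\Delta q=g_+^2v+2g_+ur\quad\text{in }D, \tag{2.6}
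$$
$$
w'=Rm,\qquad w(0)=0,\qquad\text{where } m=(Hg)w+\nabla r . \tag{2.7}
$$
By (F1), with $\lambda$ as an additional unknown, one may differentiate the integral form of (2.2) and find $w=\partial_\lambda z_\lambda|_{\lambda=0}$. We shall use only the linear equation (2.7).

## 3 The directional derivative of the penalized cost

We first compare $w$ with the normal field
$$
\xi(t)=-\frac{r\,\nabla g}{|\nabla g|^2}(z(t)).
$$

**Proposition 3.1.** *There is $a\in C^1([0,T])$ such that, with $\theta=a(T)$,*
$$
\xi=w+az',\qquad a(0)=0,\qquad w(T)=-\theta z'(T). \tag{3.1}
$$

*Proof.* Since $R$ is skew-symmetric,
$$
(\nabla g\cdot w+r)'=m\cdot z'+\nabla g\cdot w'=m\cdot R\nabla g+\nabla g\cdot Rm=0 .
$$
The differentiated quantity vanishes at $t=0$, so
$$
\nabla g\cdot w+r=0\quad\text{on }[0,T]. \tag{3.2}
$$
Thus $\xi-w$ is orthogonal to $\nabla g$, and it equals $az'$ with $a=(\xi-w)\cdot z'/|z'|^2$. This function is $C^1$ because $z$ is $C^2$. The other two relations follow from $\xi(0)=\xi(T)=w(0)=0$. $\square$

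For $\eta\in C^1([0,T])^2$ we introduce the linear form
$$
B(\eta)=\int_0^T\left(\nabla L\cdot\eta\;|z'|+L\,\frac{z'\cdot\eta'}{|z'|}\right)dt .
$$
The next statement does not depend on the particular integrand (2.4).

**Proposition 3.2.** *Let $L_\lambda\in C(\overline N)$ be any family such that $L=L_0\in C^1(N)$ and $(L_\lambda-L)/\lambda\to\dot L$ uniformly as $\lambda\to0$. Then*
$$
\frac{d}{d\lambda}\Big|_{\lambda=0}\int_{\Gamma_\lambda}L_\lambda\,d\sigma=\theta\,L(x_0)\,|\nabla g(x_0)|+\int_0^T\dot L\,|z'|\,dt+B(w). \tag{3.3}
$$
*Moreover, $(T_\lambda-T)/\lambda\to\theta$.*

*Proof.* Let $\Phi_\lambda$, with $\Phi_0=\mathrm{id}$, be the flow of the equation
$$
\frac{dx}{d\lambda}=V(\lambda,x),\qquad V=-\frac{r\,\nabla g_\lambda}{|\nabla g_\lambda|^2},
$$
whose right-hand side is $C^1$. Along its solutions,
$$
\frac{d}{d\lambda}g_\lambda(x(\lambda))=r+\nabla g_\lambda\cdot V=0 .
$$
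A solution that meets the compact set $\{(\lambda,x):|\lambda|\le\delta,\ x\in G_\lambda\}$ therefore stays in it and exists on $[-\delta,\delta]$. Following the solutions forward and backward, we see from (F1) that $\Phi_\lambda$ is a $C^1$ diffeomorphism of $G_0$ onto $G_\lambda$. It fixes $x_0$, because $r(x_0)=0$.

Consequently, $\gamma_\lambda=\Phi_\lambda\circ z$ runs exactly once through $\Gamma_\lambda$ on $[0,T)$, and
$$
\int_{\Gamma_\lambda}L_\lambda\,d\sigma=\int_0^TL_\lambda(\gamma_\lambda)\,|\gamma_\lambda'|\,dt .
$$
The interval is now fixed. Again by (F1),
$$
\frac{\gamma_\lambda-z}{\lambda}=\frac1\lambda\int_0^\lambda V(\mu,\gamma_\mu)\,d\mu\longrightarrow\xi\quad\text{in }C^1([0,T])^2 .
$$
So the difference quotients of $L_\lambda(\gamma_\lambda)$ and $|\gamma_\lambda'|$ converge uniformly to $\dot L+\nabla L\cdot\xi$ and $z'\cdot\xi'/|z'|$, respectively. The product rule gives
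$$
\frac{d}{d\lambda}\Big|_{\lambda=0}\int_{\Gamma_\lambda}L_\lambda\,d\sigma=\int_0^T\dot L\,|z'|\,dt+B(\xi). \tag{3.4}
$$
By (3.1), $B(\xi)=B(w)+B(az')$, and the last integrand is an exact derivative:
$$
\begin{aligned}
B(az')&=\int_0^T\left(a\,\nabla L\cdot z'\,|z'|+a'L\,|z'|+aL\,\frac{z'\cdot z''}{|z'|}\right)dt\\
&=\Big[a\,L(z)\,|z'|\Big]_0^T=\theta\,L(x_0)\,|\nabla g(x_0)| .
\end{aligned} \tag{3.5}
$$
This proves (3.3).

Finally, take $L_\lambda=1/|\nabla g_\lambda|$, whose integral over $\Gamma_\lambda$ is $T_\lambda$. In this case
$$
\dot L+\nabla L\cdot w=-\frac{\nabla g\cdot m}{|\nabla g|^3},\qquad z'\cdot w'=\nabla g\cdot m,\qquad |z'|=|\nabla g| .
$$
The integrals on the right of (3.3) cancel, and $\theta$ remains. $\square$

Thus $\theta$ is the number $\theta(g,r)$ of [5], [6]. It is the derivative of the period and, by (3.1), it equals $-w_i(T)/z_i'(T)$ for each coordinate $i$ with $z_i'(T)\ne0$.

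**Theorem 3.3** (cf. [6, Thm. 3.7]). *Under the hypotheses of Section 2, let $n=\nabla g/|\nabla g|$ and let $L$ be given by (2.4) with $\lambda=0$. The derivative of $\mathcal J$ at $[g,u]$ in the direction $[r,v]$ exists and equals*
$$
\begin{aligned}
&\theta\,L(x_0)\,|\nabla g(x_0)|+\int_0^TL\,\frac{z'\cdot w'}{|z'|}\,dt\\
&+\int_0^T\bigg\{\nabla_1j\cdot w+\partial_2j\,(\nabla\Delta y\cdot w+\Delta q)+\frac2\epsilon\,y\,(\nabla y\cdot w+q)\\
&\qquad\quad+\frac2\epsilon(\nabla y\cdot n)\left[\big((Hy)w+\nabla q\big)\cdot n+\nabla y\cdot\frac{m-(n\cdot m)n}{|\nabla g|}\right]\bigg\}\,|z'|\,dt .
\end{aligned} \tag{3.6}
$$
*Here $m=(Hg)w+\nabla r$, the derivatives $\nabla_1j$, $\partial_2j$ of $j$ in its two arguments are taken at $(z,\Delta y(z))$, and $\nabla\Delta y\in H^1(U)^2$ is understood on $\Gamma_0$ as a trace.*

Formula (3.6) is [6, (3.17)] with its eleven terms grouped. The first integral collects terms 4, 6 and 11. The braces contain, in order, terms 2, 3, 5, 8, 9, and the sum of terms 7 and 10.

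*Proof.* The function $s\mapsto s_+^2$ has the Lipschitz derivative $2s_+$. Hence the right-hand side of (2.3) is differentiable in $L^2(D)$ at $\lambda=0$, and its derivative is the right-hand side of (2.6). By linearity and (F2),
$$
(y_\lambda-y)/\lambda\to q\quad\text{in }H^4(U)\subset C^2(\overline U).
$$
Now $L_\lambda$ is a fixed $C^1$ function of the arguments $x,\ \Delta y_\lambda,\ y_\lambda,\ \nabla y_\lambda,\ \nabla g_\lambda$. Therefore $(L_\lambda-L)/\lambda$ converges uniformly on $\overline N$, and its limit $\dot L$ is given by the chain rule.

If $f,u\in H^1(D)$, then $y\in H^5(U)\subset C^3(\overline U)$ by (F2). So $L\in C^1(N)$ and (3.3) holds. For $f,u\in L^2(D)$, we check (3.3) in Section 4.

It remains to write out $\dot L+\nabla L\cdot w$. At $\lambda=0$, the operator $\partial_\lambda+w\cdot\nabla$ sends the five arguments to
$$
w,\qquad \nabla\Delta y\cdot w+\Delta q,\qquad \nabla y\cdot w+q,\qquad (Hy)w+\nabla q,\qquad m .
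$$
The differential of $p\mapsto p/|p|$ at $\nabla g$ sends $m$ to $(m-(n\cdot m)n)/|\nabla g|$. Hence $\dot L+\nabla L\cdot w$ is the expression in braces, and (3.3) is (3.6). $\square$

**Remark 3.4.** For a plate with holes, the cost is a finite sum over boundary components, and $\Phi_\lambda$ matches the components of $G_0$ with those of $G_\lambda$. If an initial point with $g=r=0$ is fixed on each component, Theorem 3.3 applies to each summand. Formula (3.4) needs no such points: it holds for any $r\in C^2(\overline D)$ if $\Gamma_\lambda$ is read as $\Phi_\lambda(\Gamma_0)$. It involves neither $w$ nor $\theta$.

## 4 Square integrable loads and controls

Let now $f,u\in L^2(D)$. In the proof of (3.3), the hypothesis $L\in C^1(N)$ served only to ensure two properties of $\varphi=L$:

(i) $\big(\varphi(\gamma_\lambda)-\varphi(z)\big)/\lambda\to\nabla\varphi(z)\cdot\xi$ in $L^2(0,T)$, which is enough for (3.4);

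(ii) $\varphi(z)\in H^1(0,T)$, with derivative $\nabla\varphi(z)\cdot z'$, which is enough for (3.5).

We first show that they hold for every $\varphi\in H^2(U)$. For smooth $\psi$, the divergence theorem gives, as in the proof of [5, Prop. 3.2],
$$
\int_{G_\lambda}\psi^2\,|\nabla g_\lambda|\,d\sigma=\int_{\{g_\lambda<0\}}\operatorname{div}(\psi^2\nabla g_\lambda)\,dx\le C\|\psi\|_{H^1(U)}^2 .
$$
By compactness, $|\nabla g_\lambda|$ on $G_\lambda$ and $|\gamma_\lambda'|$ have positive lower bounds independent of $\lambda$. So $\|\psi(\gamma_\lambda)\|_{L^2(0,T)}\le C\|\psi\|_{H^1(U)}$ uniformly in $\lambda$. For smooth $\varphi$, it follows that both $\nabla\varphi(z)$ and
$$
\frac{\varphi(\gamma_\lambda)-\varphi(z)}{\lambda}=\frac1\lambda\int_0^\lambda\nabla\varphi(\gamma_\mu)\cdot V(\mu,\gamma_\mu)\,d\mu
$$
have norm at most $C\|\varphi\|_{H^2(U)}$ in $L^2(0,T)$. Properties (i) and (ii) are linear in $\varphi$ and hold for smooth functions. By these uniform bounds and density, they hold on all of $H^2(U)\subset C(\overline U)$.

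We apply this to $\varphi=\Delta y\in H^2(U)$. Since $y\in C^2(\overline U)$, we have $L(x)=F(x,\varphi(x))$ with $F\in C^1(N\times\mathbb R)$. Property (ii) passes to $L$ by the chain rule in $H^1(0,T)$. For (i), write, for small $\lambda$,
$$
L(\gamma_\lambda)-L(z)=A_\lambda\cdot\big(\gamma_\lambda-z,\ \varphi(\gamma_\lambda)-\varphi(z)\big),
$$
where $A_\lambda$ is the mean of $\nabla F$ on the segment from $(z,\varphi(z))$ to $(\gamma_\lambda,\varphi(\gamma_\lambda))$. As $\varphi$ is continuous, $A_\lambda\to\nabla F(z,\varphi(z))$ uniformly. Dividing by $\lambda$ gives (i) for $L$. Thus (3.3) holds, and Theorem 3.3 is proved in full. $\square$

## References

Statement and equation numbers for [4], [5], [6] refer to the arXiv versions.

[1] L. Betz, *A novel way of computing the shape derivative for a class of non-smooth PDEs and its impact on deriving necessary conditions for locally optimal shapes*, arXiv:2511.16127 (2025).

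[2] M. C. Delfour, J.-P. Zolésio, *Shapes and Geometries*, 2nd ed., SIAM, 2011.

[3] P. Hartman, *Ordinary Differential Equations*, 2nd ed., SIAM, 2002.

[4] C. M. Murea, D. Tiba, *Topological optimization via cost penalization*, Topol. Methods Nonlinear Anal. 54 (2019), 1023–1050; arXiv:1811.11508.

[5] C. M. Murea, D. Tiba, *Periodic Hamiltonian systems in shape optimization problems with Neumann boundary conditions*, J. Differential Equations 321 (2022), 1–39; arXiv:2006.09098.

[6] C. M. Murea, D. Tiba, *Topology optimization and boundary observation for clamped plates*, arXiv:2310.11905 (2023).

[7] S. Osher, J. A. Sethian, *Fronts propagating with curvature-dependent speed: algorithms based on Hamilton–Jacobi formulations*, J. Comput. Phys. 79 (1988), 12–49.

[8] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

[9] J. Sokolowski, J.-P. Zolésio, *Introduction to Shape Optimization: Shape Sensitivity Analysis*, Springer, 1992.

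[10] D. Tiba, *The implicit function theorem and implicit parametrizations*, Ann. Acad. Rom. Sci. Ser. Math. Appl. 5 (2013), 193–208.

[11] D. Tiba, *A penalization approach in shape optimization*, Atti Accad. Peloritana Pericolanti Cl. Sci. Fis. Mat. Natur. 96 (2018), no. 1, A8.
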